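\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\mathrm{e}}
\def\d{\partial}
\def\R{\mathbb{R}}
\def\ep{\varepsilon}
\def\one{\mathbf{1}}
\newcommand{\Prr}{P_{\mathrm{r}}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}

\title{Gap-ratio distributions of translation-invariant band-limited kernels:\\
lower bounds on finite-size corrections and\\ optimality of the circular unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishigaki observed that the gap-ratio distribution of the circular unitary ensemble CUE$_N$ differs from its sine-kernel limit only at order $N^{-4}$. We prove that this cannot be improved among determinantal processes whose kernels are Hermitian, translation invariant, and have Fourier support of bounded width after unfolding. For $N$ levels on a circle, the $L^1$ deviation lies between two constant multiples of $(1+120H)N^{-4}$, where $H$ is a sum of squared hook lengths that vanishes only for CUE$_N$. For large $N$, CUE$_N$ is the unique minimizer in this class, and the next smallest deviation is asymptotically $121$ times larger. On both the circle and the line, the gap-ratio deviation is at least a constant times the square of the deviation in the joint distribution of two consecutive spacings. The constants depend on the bound on the width. The proofs use the analytic continuation of the gap-ratio distribution. This also shows that the distribution singles out the sine process within the class, and that on the circle it determines the kernel up to gauge and transposition.
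\end{abstract}

\section{Introduction}

Dyson's circular unitary ensemble CUE$_N$ \cite{Dyson} is the standard finite model of the sine process. Its spacing distribution approaches the limit with a correction of order $N^{-2}$, which has been computed and compared with the Riemann zeros \cite{BBLM,FM,BFM}. Forrester and Shen \cite{FS} showed that this correction is a second derivative, with respect to scale, of the limiting distribution.

The ratio $r$ of two consecutive spacings \cite{OH,Atas} is insensitive to scale, and its distribution $\Prr(r)$ converges faster. Nishigaki determined the sine-kernel limit $\Prr^{(0)}$ in \cite{N24}, and found numerically in \cite{N25} that the correction for CUE$_N$ is of order $N^{-4}$. He later found the same order at the hard edge of the Jacobi ensemble \cite{N26}. In \cite[Sect.~4.4]{N25} he proposed to use the cancellation to test a determinantal point process (DPP) of $N$ levels with an unknown kernel: a gap-ratio deviation matching that of CUE$_N$ should indicate that the kernels agree through order $N^{-4}$.

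This raises two questions. Can a better choice of kernel cancel the $N^{-4}$ term as well, or even reproduce $\Prr^{(0)}$ exactly? And how much of the kernel does $\Prr$ determine? We answer both for Hermitian translation-invariant kernels whose Fourier support, in unfolded units, has width at most an arbitrary fixed number $B$.

In this class no process of $N$ levels has a deviation smaller than $c_BN^{-4}$, and for large $N$ the smallest deviation is that of CUE$_N$ (Theorem \ref{circle}). On the line, the deviation is comparable to a third moment of the difference between the Fourier transforms of the kernel and the sine kernel (Theorem \ref{line}). In both settings, taking ratios can at best square the deviation (Corollary \ref{square}). The exact distribution $\Prr$ characterizes the sine process in this class, and on the circle it determines the process (Theorem \ref{exact}).

The closest results known to us concern two-point quantities at a prescribed density. Among stationary DPPs, the sine process minimizes the renormalized energy \cite{BS} and is the most repulsive \cite{BL}. The recovery of a symmetric kernel from all of its correlation functions is studied in \cite{Stevens}. The difficulty with $\Prr$ is that it is a single function which mixes correlations of every order with alternating signs. Its response to a small change of the kernel also starts only after several cancellations. These come from scale invariance, in keeping with the identity of \cite{FS}. Our main task is to show that no further cancellation is possible.

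The plan of the article is the following. Section 2 introduces the kernels, states the theorems, and collects estimates on J\'anossy densities. Section 3 continues the gap-ratio distribution beyond its physical range and reads off information about the kernel. Section 4 expands it about the sine kernel and proves that the leading terms cannot cancel. Section 5 combines these results to obtain the bounds and the hook-length formula.

\section{J\'anossy densities of translation-invariant kernels}

\subsection{Kernels and main theorems}

For a compactly supported measure $\nu$ on $\R$, put
\begin{equation}\label{kernel}
K_\nu(x,y)=\frac1{2\pi}\int \e^{ik(x-y)}\,d\nu(k),\qquad \rho=K_\nu(x,x)=\frac{\nu(\R)}{2\pi}.
\end{equation}
Unless stated otherwise we take $\nu(\R)=2$, so that the mean spacing is $\pi$. We consider two types of $\nu$, both of which define DPPs \cite{Soshnikov}.
\begin{itemize}
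\item[(L)] $d\nu=f(k)\,dk$ with $0\le f\le1$. This gives a stationary process on the line. We set $\ep=0$ and $\ell=\infty$. The sine kernel $K_0$ corresponds to $f=\one_{[-1,1]}$.
\item[(C)] $\nu=\ep\sum_{j=1}^N\delta_{k_j}$ with $N\ge3$ and $\ep=2/N$, where $k_1<\dots<k_N$ lie in a translate of $\ep\mathbb{Z}$. This gives $N$ levels on a circle of circumference $\ell=\pi N$. Every orthogonal projection of rank $N$ that commutes with rotations is of this form. CUE$_N$ corresponds to $k_j^0=-1+\ep(j-\frac12)$.
\end{itemize}
The \emph{width} of $\nu$ is the diameter of its support.

Translating $\nu$ is a gauge transformation of the kernel, and reflecting $\nu$ transposes the kernel. Neither changes the process. After a translation we may therefore assume that $\nu$ is \emph{centered}. In case (L) this means $\nu((0,\infty))=1$. In case (C) it means $k_{j_0}=k^0_{j_0}$ for $j_0=\lceil N/2\rceil$. A centered measure of width at most $B$ is supported in $[-B-1,B+1]$.

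A centered measure of type (C) is encoded by two partitions,
\[
\lambda^+_i=\frac{k_{N+1-i}-k^0_{N+1-i}}{\ep}\quad(i\le N-j_0),\qquad
\lambda^-_i=\frac{k^0_i-k_i}{\ep}\quad(i<j_0).
\]
Writing $h(\square)$ for the hook length of a box in a Young diagram, we set
\[
H=\sum_{\square\in\lambda^+}h(\square)^2+\sum_{\square\in\lambda^-}h(\square)^2 .
\]
This is a nonnegative integer, and it vanishes only for CUE$_N$.

Let $\Pc^\nu(a,b)$ be the joint density of the spacings $a,b>0$ to the left and right of a typical level, and let $\Prr^\nu(r)$ be the density of $r=a/b$. A superscript $(0)$ refers to the sine kernel, and $\|\cdot\|_1$ denotes the $L^1$ norm. We measure the gap-ratio deviation by
\[
\Delta(\nu)=\|\Prr^\nu-\Prr^{(0)}\|_1 .
\]
Throughout, $B>2$ is fixed, and $c_B,C_B$ are positive constants that depend only on $B$.

\begin{thm}\label{circle}
There is a function $\Prr^{(4)}\not\equiv0$, independent of $B$, such that every centered $\nu$ of type {\rm(C)} and width at most $B$ satisfies
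\begin{gather}
c_B\,\frac{1+120H}{N^4}\le\Delta(\nu)\le C_B\,\frac{1+120H}{N^4},\label{twoC}\\
\Bigl\|\Prr^\nu-\Prr^{(0)}-\frac{1+120H}{N^4}\,\Prr^{(4)}\Bigr\|_1\le C_B\,\frac{(1+H)^{3/2}}{N^5}.\label{hook}
\end{gather}
If $\Delta'_N$ is the minimum of $\Delta(\nu)$ over such measures with $N$ levels other than {\rm CUE}$_N$, then
\begin{equation}\label{121}
\lim_{N\to\infty}\frac{\Delta'_N}{\Delta(\mathrm{CUE}_N)}=121 .
\end{equation}
\end{thm}

\begin{thm}\label{line}
Every centered $\nu$ of type {\rm(L)} and width at most $B$ satisfies
\[
c_B\,m_3\le\Delta(\nu)\le C_B\,m_3,\qquad
m_3=\int\bigl||k|-1\bigr|^3\,\bigl|f(k)-\one_{[-1,1]}(k)\bigr|\,dk .
\]
\end{thm}

\begin{cor}\label{square}
Every $\nu$ of type {\rm(L)} or {\rm(C)} and width at most $B$ satisfies
\[
\|\Prr^\nu-\Prr^{(0)}\|_1\ge c_B\,\|\Pc^\nu-\Pc^{(0)}\|_1^{\,2}.
\]
In this statement the exponent $2$ cannot be lowered.
\end{cor}

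The last theorem requires compact support, but no uniform bound on the width.

\begin{thm}\label{exact}
{\rm(a)} Among measures of type {\rm(L)}, the distribution $\Prr^\nu$ determines whether $f$ is almost everywhere the indicator of a finite union of intervals, and if so, the number of intervals. In particular, $\Prr^\nu=\Prr^{(0)}$ only for the sine process.

{\rm(b)} Among measures of type {\rm(C)}, the distribution $\Prr^\nu$ determines $N$, and determines $\nu$ up to translation and reflection. It never equals $\Prr^{(0)}$.
\end{thm}

\subsection{Preliminary estimates}

Let $I_s=[-s/2,s/2]$, and write $K[z_1,\dots,z_n]$ for the matrix $[K(z_i,z_j)]$. For a continuous kernel $K$, define the Fredholm minor
\begin{equation}\label{minor}
J(x_1,\dots,x_m)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I_s^n}\det K[x_1,\dots,x_m,y_1,\dots,y_n]\,dy .
\end{equation}
By Hadamard's inequality, this is an entire function of $K$ in the supremum norm. For a DPP it is the J\'anossy density, that is, the density for finding levels at $x_1,\dots,x_m$ and no others in $I_s$. We abbreviate
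\[
J_1(s,x)=J(x),\qquad J_2(s)=J(-\tfrac s2,\tfrac s2),\qquad J_3(s,x)=J(-\tfrac s2,\tfrac s2,x).
\]
For $K=K_\nu$, the substitution $y_i\mapsto sy_i$ shows that these functions are entire in $s$ and $x$.

The spacing density is $J_2(s)/\rho$ for $s<\ell$, and $\Pc^\nu(a,b)=J_3(a+b,\frac{a-b}2)/\rho$ for $a+b<\ell$. We replace $r$ by the variable $t=\frac{r-1}{2(r+1)}\in(-\frac12,\frac12)$, whose density is
\begin{equation}\label{pdef}
p_\nu(t)=\frac1\rho\int_0^\ell s\,J_3(s,st)\,ds .
\end{equation}
Let $p_0$ be this density for the sine kernel. Then $\Delta(\nu)=\|p_\nu-p_0\|_{L^1(-1/2,1/2)}$.

We write $D^nJ[L_1,\dots,L_n]$ for the $n$th derivative of $J$ with respect to $K$ in the directions $L_1,\dots,L_n$. For a continuous trace-class kernel $L$ on $I_s$, put $\|L\|=\sup|L|+s^{-1}\|L\|_{\rm tr}$.

\begin{lem}\label{bound}
Suppose that $0\le K\le\mathbb{I}$ on $L^2(I_s)$ and that $K(x,x)=\rho\in[\frac14,1]$. For $m\le3$, $x_1,\dots,x_m\in I_s$ and $n\ge0$,
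\[
|D^nJ[L_1,\dots,L_n]|\le C_n\,\e^{-s/5}\prod_{i=1}^n\|L_i\| .
\]
\end{lem}

\begin{proof}
Normalize $\|L_i\|=1$, and let $K'=K+\sum z_iL_i$ with $|z_i|\le(1+s)^{-1}$. By Fredholm's formula for minors, $J$ evaluated at $K'$ is the determinant of the operator
\[
\begin{bmatrix}\mathbb{I}-K'&K'(\cdot,x_j)\\-K'(x_i,\cdot)&K'(x_i,x_j)\end{bmatrix}
\quad\text{on } L^2(I_s)\oplus\mathbb{C}^m .
\]
Multiply the last $m$ rows and the last $m$ columns by $(1+s)^{-1/2}$. The operator becomes $((\mathbb{I}-K)\oplus\mathbb{I})+Z$ with $\|Z\|_{\rm tr}\le C_n$.

A matrix $A$ of size $j$ satisfies $|\det A|\le\exp(\|A\|_{\rm tr}-j)$, as one sees by applying $x\le\e^{x-1}$ to its singular values. By the triangle inequality and finite-dimensional approximation, the determinant of the rescaled operator has modulus at most $\exp(-\operatorname{tr}K+\|Z\|_{\rm tr})$. Hence $|J|\le C_n(1+s)^3\e^{-s/4}$ at $K'$. Cauchy's estimate in $z_1,\dots,z_n$ completes the proof.
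\end{proof}

The lemma applies to $K_\nu$ when $s<\ell$, and to convex combinations of $K_\nu$ and $K_0$. Our directions will be the rank-one kernels
\[
e_{k,k'}(x,y)=\e^{ik'x-iky},\qquad e_k=e_{k,k}.
\]
Their derivatives of order $j$ in the real frequencies $k,k'$ have norm at most $2s^j$. Each frequency derivative therefore costs one factor of $s$ in Lemma \ref{bound}. This justifies the differentiations under integral signs below.

The central quantity is
\[
W_s(k,k')=DJ_2[e_{k,k'}],\qquad\text{evaluated at }K=K_\nu .
\]
The maps $K(x,y)\mapsto K(-y,-x)$ and $K(x,y)\mapsto\overline{K(y,x)}$ both fix $K_\nu$ and send $e_{k,k'}$ to $e_{k',k}$. The first preserves $J_2$ and the second conjugates it. Thus $W_s$ is real and symmetric.

Expanding each determinant in $J_3$ along the row and column of $x$ gives $J_3=\rho J_2-DJ_2[K(\cdot,x)K(x,\cdot)]$. For the kernel \eqref{kernel}, this reads
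\begin{equation}\label{border}
J_3(s,x)=\rho J_2(s)-\frac1{4\pi^2}\iint\e^{i(k-k')x}\,W_s(k,k')\,d\nu(k)\,d\nu(k').
\end{equation}
The identity is algebraic, and holds for every finite measure $\nu$.

\subsection{Sum rules}

We use the following comparison theorem; see \cite{Goldman} and \cite[Sect.~3.7]{Lyons}.

\begin{thm*}[Goldman, Lyons]
If $0\le K\le K'\le\mathbb{I}$ are locally trace-class operators on $L^2(\R)$, then every increasing event is at least as likely for the DPP with kernel $K'$ as for the DPP with kernel $K$.
\end{thm*}

\begin{lem}\label{sums}
For $\nu$ of type {\rm(L)}, all $k,k'\in\R$ and all $s_0>0$,
\begin{gather}
\int_0^\infty W_s(k,k)\,ds=1,\qquad
\int_0^\infty sW_s(k,k)\,ds=0,\qquad
\int_0^\infty D^2J_2[e_k,e_{k'}]\,ds=0,\label{rules}\\
\int_0^{s_0}sW_s(k,k)\,ds\ge0.\label{mono}
\end{gather}
\end{lem}

\begin{proof}
At any positive density we have $\int_0^\infty J_2\,ds=\rho$ and $\int_0^\infty sJ_2\,ds=1$. Let $\phi\ge0$ be bounded and compactly supported. For small $\theta\ge0$, both $f+\theta(1-f)\phi$ and $f-\theta f\phi$ take values in $[0,1]$. Differentiate the two identities along these paths at $\theta=0$ and subtract the results. This gives the first two rules integrated against $\phi(k)$, and hence pointwise by continuity. Mixed second derivatives along such paths give the third rule.

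The integral $\int_0^{s_0}sJ_2\,ds$ is the probability that the gap containing the origin has length at most $s_0$. This event is increasing. Its probability therefore has a nonnegative derivative along the first path and a nonpositive derivative along the second. Subtraction gives \eqref{mono}.
\end{proof}

\section{Analytic continuation of the gap-ratio distribution}

\subsection{Line case}

We prove Theorem \ref{exact}(a). Insert \eqref{border} into \eqref{pdef}, and write the two frequencies as $k_\pm=k\pm\xi/(2s)$. This yields
\begin{equation}\label{qdef}
1-p_\nu(t)=\frac1{2\pi}\int\e^{i\xi t}q(\xi)\,d\xi,\qquad
q(\xi)=\frac12\int_0^\infty\!ds\int f(k_+)f(k_-)W_s(k_+,k_-)\,dk .
\end{equation}
The function $q$ is continuous. Only values of $s$ at least $|\xi|$ divided by the width contribute to it, so it decays exponentially by Lemma \ref{bound}. Thus $p_\nu$ extends analytically to a strip about the whole real axis, and $\Prr^\nu$ determines $q$. We examine $q(\xi)$ as $\xi\downarrow0$.

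\medskip\noindent\emph{Step 1: the value at the origin.}
By \eqref{rules}, $q(0)=\frac12\int f^2\,dk$. This equals $1$ exactly when $f$ is an indicator. In that case
\[
2f(k_+)f(k_-)=f(k_+)+f(k_-)-|f(k_+)-f(k_-)|,
\]
so that $q=q_0-\frac14Q$, where
\begin{align*}
q_0(\xi)&=\frac14\int_0^\infty\!ds\int f(k)\bigl\{W_s(k,k-\xi/s)+W_s(k,k+\xi/s)\bigr\}\,dk,\\
Q(\xi)&=\int_0^\infty\!ds\int|f(k_+)-f(k_-)|\,W_s(k_+,k_-)\,dk .
\end{align*}
The function $q_0$ is even, with $q_0(0)=1$. It is smooth by Lemma \ref{bound}, because each factor $1/s$ from the chain rule cancels the cost of a frequency derivative.

\medskip\noindent\emph{Step 2: counting intervals.}
Let $f$ be the indicator of $n$ disjoint closed intervals of positive length. We claim that, for some constants $c_1$ and $c_2$,
\begin{equation}\label{logterm}
q(\xi)=1+c_1\xi+c_2\xi^2-\frac{n}{12\pi}\,\xi^3\log\xi+O(\xi^3).
\end{equation}

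Consider the determinants that define $J_2$ at $K_\nu+e_{k,k'}$ and at $K_\nu$. The difference of these two values of $J_2$ is $W_s(k,k')$, since a determinant is affine along a rank-one direction. In each determinant, subtract the row and column of $-s/2$ from those of $s/2$. Hadamard's inequality then gives
\begin{equation}\label{small}
|W_s(k,k')|\le Cs^2(1+|k|)(1+|k'|)\qquad(s\le1).
\end{equation}
Let $\delta$ be the least distance between two of the $2n$ endpoints. In the integrand of $Q$, one of $k_\pm$ lies in the support of $f$, and the set of such $k$ has measure at most $4$. On this set \eqref{small} gives $|W_s(k_+,k_-)|\le Cs(s+\xi)$. Hence the range $s<\xi/\delta$ contributes $O(\xi^3)$ to $Q$.

For $s>\xi/\delta$, the interval $[k_-,k_+]$ contains at most one endpoint. An endpoint $\kappa$ therefore contributes
\[
\xi\int_{\xi/\delta}^\infty U(s,\xi)\,\frac{ds}{s},\qquad
U(s,\xi)=\int_0^1W_s\Bigl(\kappa+\frac{v\xi}{s},\,\kappa+\frac{(v-1)\xi}{s}\Bigr)dv .
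\]
The function $U$ is even in $\xi$, by the symmetry of $W_s$. After the substitution $y_i\mapsto sy_i$ in \eqref{minor}, the function $W_s(\kappa+\beta/s,\kappa+\beta'/s)$ is seen to be entire in $(s,\beta,\beta')$. At $s=0$ only the $2\times2$ determinant survives, and the value is $4\rho\sin(\beta/2)\sin(\beta'/2)$. Since $\rho\int_0^1v(v-1)\,dv=-1/(6\pi)$, we obtain
\[
U(s,\xi)-W_s(\kappa,\kappa)=
\begin{cases}
-\dfrac{\xi^2}{6\pi}+O(\xi^2s+\xi^4),&s\le1,\\[2mm]
O(\xi^2\e^{-s/5}),&s\ge1.
\end{cases}
\]
Also $W_s(\kappa,\kappa)=O(s^2)$ by \eqref{small}. The contribution of $\kappa$ to $Q$ is thus
\[
\xi\int_0^\infty W_s(\kappa,\kappa)\,\frac{ds}s+\frac{\xi^3\log\xi}{6\pi}+O(\xi^3).
\]
Summing over the $2n$ endpoints proves \eqref{logterm}.

\medskip\noindent\emph{Step 3: the converse.}
Suppose that $q(\xi)=1+O(\xi)$. We show that $f$ is the indicator of a finite union of intervals. The argument is in the spirit of the nonlocal characterization of bounded variation in \cite{BBM}.

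By Step 1, $f$ is an indicator and $Q(\xi)=O(\xi)$. This bound holds for all $\xi>0$, because $Q$ is bounded. Replacing $W_s(k_+,k_-)$ by $W_s(k,k)$ changes $Q$ by $O(\xi)$, by Lemma \ref{bound}. After this replacement, integrate against $T\e^{-T\xi}d\xi$ over $\xi>0$ and substitute $\xi=sz/T$. The result is
\begin{equation}\label{perimeter}
\int_0^\infty\!dz\int\Bigl|f\Bigl(k+\frac z{2T}\Bigr)-f\Bigl(k-\frac z{2T}\Bigr)\Bigr|\,\omega(k,z)\,dk=O(T^{-1}),
\end{equation}
where $\omega(k,z)=\int_0^\infty s\,\e^{-zs}W_s(k,k)\,ds$.

Integration by parts and \eqref{mono} give $\omega\ge0$. By \eqref{rules}, $\int_0^\infty\omega(k,z)\,dz=1$ for every $k$. Since $\omega$ is continuous, each point of $\R$ has a neighborhood $\mathcal{U}$ such that $\omega$ is bounded below by a positive constant on $\mathcal{U}\times[z_1,z_2]$, for some $0<z_1<z_2$. By \eqref{perimeter}, for every $T$ there is $\eta\in[z_1/T,z_2/T]$ with
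\[
\int_{\mathcal{U}}|f(k+\eta/2)-f(k-\eta/2)|\,dk\le C\eta .
\]
Letting $T\to\infty$ shows that the distributional derivative of $f$ is a finite measure on $\mathcal{U}$. As $f$ has compact support, it has bounded variation. Being an indicator, it is the indicator of a finite union of intervals.

Steps 2 and 3 together prove Theorem \ref{exact}(a).\qed

\subsection{Circle case}

We prove Theorem \ref{exact}(b). In this subsection we rescale the circumference to $2\pi$, so that $\rho=N/2\pi$ and the frequencies differ by integers. By \eqref{border},
\[
J_3(s,x)/\rho=\sum_{n\in\mathbb{Z}}c_n(s)\,\e^{inx},
\]
where the sum is finite and the coefficients $c_n=c_{-n}$ are entire. By \eqref{pdef}, $p_\nu$ is the Fourier transform of a compactly supported measure, and this measure is determined by $\Prr^\nu$. On $\xi>0$ its density is
\begin{equation}\label{pieces}
\sum_{n\ge1}\frac{\xi}{n^2}\,c_n(\xi/n)\,\one_{\{\xi<2\pi n\}} .
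\end{equation}
On $(0,2\pi)$ this agrees with an entire function. The sine process has the logarithmic term in \eqref{logterm}, so $p_\nu\ne p_0$.

Now let two processes of type (C) have the same gap-ratio distribution. Suppose their coefficients $c_n$ differ for some $n\ge1$, and take the largest such $n$. On the interval $(2\pi(n-1),2\pi n)$, only the $n$th terms remain in the difference of the two sums \eqref{pieces}. They agree there, and hence everywhere by analyticity, which is a contradiction. The coefficients $c_0$ then agree as well, since $J_3(s,s/2)=0$.

Thus the two processes have the same $\Pc$. They have the same $N$, since the mean spacing is $2\pi/N$. They also have the same entire functions $J_3$ and $J_1$, because
\[
J_1(s,x)=\rho\,\mathrm{Prob}(a>s/2+x,\ b>s/2-x)\qquad(|x|<s/2<\pi).
\]
Translate the frequencies to have mean zero, write the kernel as $K(x-y)$, and put $\tau=-K''(0)>0$. From \eqref{minor},
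\[
\d_sJ_1(0,x)=|K(x)|^2-\rho^2,\qquad
\lim_{s\to0}\frac{J_3(s,x)}{s^2}=\rho^2\tau-\tau|K(x)|^2-\rho|K'(x)|^2 .
\]
The first formula determines $|K|$, and hence $\tau$. The second then determines $|K'|$. Near the origin write $K=|K|\e^{i\vartheta}$ with $\vartheta(0)=0$. Since $|K'|^2=(|K|')^2+|K|^2\vartheta'^2$, the analytic function $\vartheta$ is determined up to an overall sign. So $K$ is determined up to complex conjugation, which reflects $\nu$.\qed

\section{Perturbation of the sine kernel}

\subsection{Identities at the Fermi points}

For $|t|\le\frac12$, define the following derivatives at the sine kernel:
\[
X_n(k_1,\dots,k_n;t)=\int_0^\infty s\,D^nJ_3[e_{k_1},\dots,e_{k_n}](s,st)\,ds .
\]
We often omit $t$; the estimates are uniform in $|t|\le\frac12$. By Lemma \ref{bound}, $X_n$ is smooth in the frequencies, with bounded derivatives. It is symmetric, and by transposition it is unchanged when all frequencies change sign. It vanishes when two frequencies coincide, since $e_k$ has rank one. By symmetry this zero is double:
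\begin{equation}\label{pauli}
|X_n|\le C_n\min_{i\ne j}(k_i-k_j)^2\qquad(n\ge2).
\end{equation}
From now on, $u=|k|-1$ denotes the signed distance of $k$ from the nearer of the Fermi points $\pm1$.

\begin{lem}\label{fermi}
There is a continuous function $\Theta(t)$ such that
\[
X_1(k)=p_0+\Theta u^3+O(u^4),
\]
\[
\d_1\d_2X_2(1,1)=\d_1\d_2X_2(-1,-1)=12\pi\Theta,\qquad \d_1\d_2X_2(1,-1)=0 .
\]
\end{lem}

\begin{proof}
Enlarge $[-1,1]$ by $E=[-1-\delta',-1]\cup[1,1+\delta]$, and let $\eta=\max(\delta,\delta')$ be small. The new process is a dilation of the sine process. It therefore satisfies
\[
\int_0^\infty sJ_3(s,st)\,ds=\frac{2+\delta+\delta'}{2\pi}\,p_0(t).
\]
Expand the left side to fourth order in the added kernel $\frac1{2\pi}\int_Ee_k\,dk$. The remainder is $O(\eta^5)$ by Lemma \ref{bound}. The terms of orders three and four are also $O(\eta^5)$ by \eqref{pauli}, because two of their frequencies lie in the same component of $E$. Hence
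\[
\int_E(X_1-p_0)\,dk+\frac1{4\pi}\iint_{E^2}X_2\,dk\,dk'=O(\eta^5).
\]
The left side is smooth in $(\delta,\delta')$, so its Taylor coefficients of degree at most four vanish.

The coefficient of $\delta^2\delta'^2$ gives $\d_1\d_2X_2(1,-1)=0$. Next write $X_2=(k-k')^2Y(k,k')$ with $Y$ smooth, and take $\delta'=0$. The double integral equals $Y(1,1)\delta^4/6+O(\delta^5)$. This gives the expansion of $X_1$ at $k=1$, with $\Theta=-Y(1,1)/(6\pi)$. It also gives $\d_1\d_2X_2(1,1)=-2Y(1,1)=12\pi\Theta$. The statements at $k=-1$ follow by evenness.
\end{proof}

Accordingly we can write
\begin{equation}\label{psi}
X_1(k;t)-p_0(t)=u^3\psi(k,t),\qquad
\psi(k,t)=\frac12\int_0^1(1-\theta)^2\,\d_k^3X_1(1+\theta u;t)\,d\theta .
\end{equation}
The function $\psi$ is bounded, even and Lipschitz in $k$, and $\psi(\pm1,t)=\Theta(t)$.

\subsection{Leading correction}

Let $\nu$ be centered, of width at most $B$. Let $\nu^0$ be the measure of the sine kernel in case (L), and that of CUE$_N$ in case (C). Put
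\[
\mu=\nu-\nu^0,\qquad m_j=\int|u|^j\,d|\mu|,\qquad M=m_3+\ep^4,\qquad
\alpha_\pm=\int_{\pm k>0}u\,d\mu-\frac{\ep^2}{24}.
\]
The measure $u\,d\mu$ is nonnegative, because $\nu$ can only lack frequencies inside $[-1,1]$ and gain them outside. By centering, $\mu$ has mass zero on each open half-line and no atom at the origin. Note that $M\le C_B$.

\begin{prop}\label{expansion}
Define the nonnegative measure
\begin{equation}\label{sigma}
\sigma=u^3\mu+\Bigl(3\alpha_+^2+3\alpha_-^2+\frac{7\ep^4}{480}\Bigr)\delta_1 .
\end{equation}
Its total mass lies between two positive absolute constants times $M$. Uniformly for $|t|\le\frac12$,
\begin{equation}\label{main}
p_\nu(t)-p_0(t)=\frac12\int\psi(k,t)\,d\sigma(k)+O_B(M^{5/4}).
\end{equation}
Moreover, $\|\Pc^\nu-\Pc^{(0)}\|_1\le C_BM^{1/2}$.
\end{prop}

\begin{proof}
We first note that $\int_{|u|\le R}|u|\,d|\mu|\le8R^2$ for every $R>0$. In case (L) this follows from $|\mu|\le dk$. In case (C) the atoms of $|\mu|$ have mass $\ep$ and lie at $|u|\in\{\frac\ep2,\frac{3\ep}2,\dots\}$, with at most four atoms for each value. If $n\ge1$ of these values are at most $R$, then $n\ep\le2R$ and the integral is at most $2n^2\ep^2$.

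It follows that $m_1\le8R^2+m_3/R^2$. Optimizing in $R$ and applying the Cauchy--Schwarz inequality, we get
\[
m_1^2\le32m_3,\qquad m_2\le(m_1m_3)^{1/2}=O(M^{3/4}),\qquad \alpha_\pm=O(M^{1/2}).
\]
This proves the assertion about the mass of $\sigma$.

Let $g=\nu-\one_{[-1,1]}dk$, so that $K_\nu-K_0=\frac1{2\pi}\int e_k\,dg(k)$. The midpoint Euler--Maclaurin formula gives
\begin{equation}\label{EM}
\int\varphi\,dg=\int\varphi\,d\mu-\frac{\ep^2}{24}\bigl[\varphi'\bigr]_{-1}^{1}
+\frac{7\ep^4}{5760}\bigl[\varphi'''\bigr]_{-1}^1+O(\ep^6\|\varphi\|_{C^6}),
\end{equation}
where the norm is taken on $[-B-1,B+1]$. Expanding $\varphi$ to first order about $\pm1$ on each half-line, we deduce
\begin{equation}\label{first}
\int\varphi\,dg=\alpha_+\varphi'(1)-\alpha_-\varphi'(-1)+O_B(M^{3/4}\|\varphi\|_{C^6}).
\end{equation}
In particular, $|\int\varphi\,dg|\le C_BM^{1/2}\|\varphi\|_{C^6}$.

For $s<\ell$, consider $J_3(s,st)$ along the segment $K_0+\theta(K_\nu-K_0)$, $0\le\theta\le1$. Its $n$th derivative in $\theta$ is the integral of $(2\pi)^{-n}D^nJ_3[e_{k_1},\dots,e_{k_n}]$ against $g^{\otimes n}$. Apply Lemma \ref{bound}, together with the last estimate in each frequency. For $n\le3$, the derivative is then $O_B(M^{n/2}\e^{-s/6})$. In case (C), the terms evaluated at $K_0$ contribute an amount exponentially small in $N$ on the range $s>\ell$, and this is absorbed in the errors.

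The case $n=1$ proves the bound on $\Pc^\nu-\Pc^{(0)}$. Taylor's formula with a third-order remainder gives
\[
2(p_\nu-p_0)=\int X_1\,dg+\frac1{4\pi}\iint X_2\,dg\,dg+O_B(M^{3/2}).
\]
Since $g$ has mass zero, we may replace $X_1$ by $X_1-p_0$. By \eqref{EM} and Lemma \ref{fermi}, the first term equals
\[
\int\psi\,u^3d\mu+\frac{7\ep^4}{480}\,\Theta+O(\ep^6).
\]
By \eqref{first} in each variable and Lemma \ref{fermi}, the second term equals $3(\alpha_+^2+\alpha_-^2)\Theta+O_B(M^{5/4})$. This proves \eqref{main}.
\end{proof}

\subsection{Absence of further cancellation}

Although $\sigma$ is nonnegative, the functions $\psi(k,\cdot)$ for different $k$ might still cancel in \eqref{main}. We exclude this by testing them against a wide Gaussian, most of whose mass lies outside the physical range $|t|\le\frac12$.

\begin{prop}\label{positive}
Every finite nonnegative measure $\sigma$ on $[-B-1,B+1]$ satisfies
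\[
\Bigl\|\int\psi(k,\cdot)\,d\sigma(k)\Bigr\|_{L^1(-1/2,1/2)}\ge c_B\,\sigma(\R).
\]
In particular, $\Theta\not\equiv0$.
\end{prop}

\begin{proof}
All derivatives in this proof are evaluated at the sine kernel. Put $V_s(k',k'';k)=D^2J_2[e_{k',k''},e_k]$. Differentiate \eqref{border} in the direction $e_k$, set $x=st$, and integrate against $s\,ds$. Using \eqref{rules}, we find
\begin{align}
1-X_1(k;t)={}&\frac1\pi\int_0^\infty s\,ds\int_{-1}^1\cos\bigl((k-k')st\bigr)\,W_s(k,k')\,dk'\nonumber\\
&+\frac1{4\pi^2}\int_0^\infty s\,ds\iint_{[-1,1]^2}\e^{i(k'-k'')st}\,V_s(k',k'';k)\,dk'dk''.\label{X1}
\end{align}
By Lemma \ref{bound}, this extends $X_1$ and its $k$-derivatives to bounded analytic functions of $t$ in a strip about $\R$, uniformly for $|k|\le B+1$. The identities \eqref{psi} persist in the strip.

We will show that, for large $T$,
\begin{equation}\label{goal}
\int_\R\psi(k,t)\,\e^{-t^2/2T^2}\,dt>0\qquad\text{for all }|k|\le B+1 .
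\end{equation}
This suffices. Indeed, for a probability measure $\sigma$, it shows that the analytic function $\int\psi\,d\sigma$ is not identically zero on $\R$, and hence not on $(-\frac12,\frac12)$. Its $L^1$ norm there is a continuous function on the weakly compact set of probability measures, and so has a positive minimum.

By evenness we may take $k\ge0$. Let $\gamma(x)=\e^{-x^2/2}/\sqrt{2\pi}$. By \eqref{X1},
\[
G_T(k):=\int_\R(1-X_1(k;t))\,\e^{-t^2/2T^2}dt=2A_T(k)+\tilde A_T(k),
\]
where
\begin{align*}
A_T(k)&=\int_0^\infty\!ds\int_{-1}^1Ts\,\gamma\bigl(Ts(k-k')\bigr)\,W_s(k,k')\,dk',\\
\tilde A_T(k)&=\frac1{2\pi}\int_0^\infty\!ds\iint_{[-1,1]^2}Ts\,\gamma\bigl(Ts(k'-k'')\bigr)\,V_s(k',k'';k)\,dk'dk''.
\end{align*}
The integral in \eqref{goal} equals $(G_T(1)-G_T(k))/u^3$, extended continuously to $u=0$.

Every derivative of $\tilde A_T$ is bounded uniformly in $T$. As $T\to\infty$, the Gaussian factor concentrates on $k'=k''$, so $\tilde A_T(k)\to0$ by the third rule in \eqref{rules}. The convergence is uniform for $k\le B+1$, by equicontinuity.

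\medskip\noindent\emph{Away from the Fermi point.}
Since $|W_s(k,k')-W_s(k,k)|\le Cs|k-k'|\,\e^{-s/5}$, we have
\[
A_T(k)=\int_0^\infty W_s(k,k)\Bigl(\int_{Ts(k-1)}^{Ts(k+1)}\gamma(x)\,dx\Bigr)ds+O(T^{-1}).
\]
The first rule in \eqref{rules} gives $A_T(1)=\frac12+O(T^{-1})$. For $|u|\ge v_0/T$, it gives $A_T(k)=\one_{\{u<0\}}+O(v_0^{-1}+T^{-1})$. In this range, therefore,
\[
G_T(1)-G_T(k)=\operatorname{sgn}u+O(v_0^{-1})+o(1).
\]
Fix $v_0$ sufficiently large. Then \eqref{goal} holds for $|u|\ge v_0/T$ and all large $T$.

\medskip\noindent\emph{Near the Fermi point.}
For $|v|\le v_0$, put $\Psi_T(v)=G_T(1)-G_T(1+v/T)$. A change of variable gives
\[
A_T\Bigl(1+\frac vT\Bigr)=\int_0^\infty\!ds\int_v^{v+2T}s\,\gamma(sz)\,W_s\Bigl(1+\frac vT,\,1+\frac{v-z}T\Bigr)dz .
\]
When this is differentiated repeatedly in $v$, the terms from the upper limit tend to zero uniformly, by dominated convergence. Each derivative that falls on $W_s$, or on $\tilde A_T$, carries a factor $1/T$. Only the lower limit contributes as $T\to\infty$, and
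\[
\Psi_T'(v)\longrightarrow2\int_0^\infty s\,\gamma(sv)\,W_s(1,1)\,ds\qquad\text{in }C^2[-v_0,v_0].
\]

Let $P(s)$ be the spacing density of the sine process. For $f=\one_{[-1,1+\delta]}$, dilation gives $J_2(s)=\pi^{-1}(1+\delta/2)^2P((1+\delta/2)s)$. Differentiating at $\delta=0$ yields $sW_s(1,1)=(s^2P(s))'$. After an integration by parts, the limit above becomes
\[
2v^2\int_0^\infty s^3P(s)\,\gamma(sv)\,ds .
\]
By \eqref{psi}, $\Psi_T(0)=\Psi_T'(0)=\Psi_T''(0)=0$. Convergence in $C^2$ therefore implies that $\Psi_T'(v)/v^2$ converges uniformly to a strictly positive continuous function. For large $T$, the quotient $\Psi_T(v)/v^3$ is then bounded below by a positive constant on $[-v_0,v_0]$. This completes the proof of \eqref{goal}.
\end{proof}

\section{Finite-size corrections}

\subsection{Two-sided bound}

We show that every centered $\nu$ of either type and of width at most $B$ satisfies
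\begin{equation}\label{two}
c_BM\le\Delta(\nu)\le C_BM .
\end{equation}
The upper bound follows from \eqref{main} and $M\le C_B$. Propositions \ref{expansion} and \ref{positive} give the lower bound when $M\le M_0$, for some $M_0=M_0(B)>0$. It remains to exclude a sequence $\nu_n$ with $M(\nu_n)\ge M_0$ and $\Delta(\nu_n)\to0$.

For each $N$ there are only finitely many centered measures of type (C) and width at most $B$. Each has $\Delta>0$ by Theorem \ref{exact}(b). Hence $\ep_n\to0$. Pass to a weakly convergent subsequence. Since $\nu_n(I)\le|I|+\ep_n$ for every interval $I$, the limit $\nu$ is of type (L), and it is centered.

The kernels converge locally uniformly. By Lemma \ref{bound} and dominated convergence in \eqref{pdef}, $p_{\nu_n}\to p_\nu$ in $L^1(-\frac12,\frac12)$. Thus $p_\nu=p_0$. Theorem \ref{exact}(a) and the centering now force $d\nu=\one_{[-1,1]}dk$. The measures $\nu_n^0$ have the same weak limit, so
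\[
M(\nu_n)=\int u^3\,d(\nu_n-\nu_n^0)+\ep_n^4\longrightarrow0 .
\]
This contradiction proves \eqref{two}.

In case (L), \eqref{two} is Theorem \ref{line}. Combined with the last assertion of Proposition \ref{expansion}, it also gives the inequality of Corollary \ref{square}.

\subsection{Hook lengths}

We now prove Theorem \ref{circle}. Let $\lambda$ be either of $\lambda^\pm$. Its $i$th row moves one frequency from $u=\ep(\frac12-i)$ to $u=\ep(\lambda_i+\frac12-i)$. Divide this move into unit steps. The box in row $i$ and column $j$, whose content is $c=j-i$, corresponds to the step from $\ep(c-\frac12)$ to $\ep(c+\frac12)$. Summing over boxes gives
\[
\alpha_\pm=\ep^2\Bigl(|\lambda^\pm|-\frac1{24}\Bigr),\qquad
\int_{\pm k>0}u^3\,d\mu=\ep^4\sum_{\square\in\lambda^\pm}\Bigl(3c(\square)^2+\frac14\Bigr).
\]
Insert these into \eqref{sigma}. The terms linear in $|\lambda^\pm|$ cancel. With the classical identity $\sum h(\square)^2=|\lambda|^2+\sum c(\square)^2$ \cite[Sect.~I.1, Examples]{Macdonald}, we obtain
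\begin{equation}\label{mass}
\sigma(\R)=\ep^4\Bigl(3H+\frac1{96}+\frac7{480}\Bigr)=\frac25\cdot\frac{1+120H}{N^4}.
\end{equation}
As $\sigma(\R)$ is comparable to $M$, the bound \eqref{twoC} follows from \eqref{two}.

The same identity gives $|\lambda^\pm|\le\sqrt H$, so $\sigma$ is supported in $|u|\le\ep\sqrt H$. On this set, $\psi=\Theta+O(\sqrt H/N)$. Equations \eqref{main} and \eqref{mass} therefore yield
\[
p_\nu(t)=p_0(t)+\frac{1+120H}{5N^4}\,\Theta(t)+O_B\Bigl(\frac{(1+H)^{3/2}}{N^5}\Bigr).
\]
This is \eqref{hook}, with
\[
\Prr^{(4)}(r)=\frac1{5(1+r)^2}\,\Theta\Bigl(\frac{r-1}{2(r+1)}\Bigr).
\]
This function is not identically zero, by Proposition \ref{positive}.

To prove \eqref{121}, choose $H_0\ge1$ so that the lower bound in \eqref{twoC} exceeds $122\|\Prr^{(4)}\|_1N^{-4}$ whenever $H>H_0$. For $H\le H_0$, \eqref{hook} gives
\[
N^4\Delta(\nu)=(1+120H)\|\Prr^{(4)}\|_1+O_B(N^{-1}).
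\]
Every $\nu$ other than CUE$_N$ has $H\ge1$. The value $H=1$ is attained by raising the top frequency of CUE$_N$ by one step, which gives width $2$. This proves \eqref{121} and completes the proof of Theorem \ref{circle}.

Finally, the spacing density of CUE$_N$ has a nonzero $N^{-2}$ term \cite[Eq.~(2.5)]{FS}. Since it is a marginal of $\Pc$, we have $\|\Pc^{\mathrm{CUE}_N}-\Pc^{(0)}\|_1\ge cN^{-2}$ for large $N$, whereas $\Delta(\mathrm{CUE}_N)=O(N^{-4})$. So the exponent in Corollary \ref{square} cannot be lowered.\qed

\subsection{Testing an unknown kernel}

Within our class, Theorem \ref{circle} confirms the proposal of \cite[Sect.~4.4]{N25} in a strong form, provided the number of levels is known. If $N\ge N_0(B)$ and $\Delta(\nu)\le120\,\Delta(\mathrm{CUE}_N)$, then the process is exactly CUE$_N$.

The proposal fails if $N$ is only a fitted parameter. Take $N'=\lfloor241^{1/4}N\rfloor$ levels, and let each of $\lambda^\pm$ be a single box, so that $H=2$. By \eqref{hook}, the gap-ratio distribution of this process agrees with that of CUE$_N$ up to $O(N^{-5})$. However, \eqref{first} gives, for fixed $x-y$,
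\[
K_\nu(x,y)=K_0(x,y)-\frac{23}{\sqrt{241}}\cdot\frac{(x-y)\sin(x-y)}{6\pi N^2}+O(N^{-3}),
\]
while CUE$_N$ has the factor $+1$ in place of $-23/\sqrt{241}$. The two kernels thus differ at order $N^{-2}$, even in sign.

Some structural hypothesis is needed for any lower bound. For even $N$, a randomly rotated configuration with alternating spacings $a,b,a,b,\dots$, where $a/b$ is drawn from $\Prr^{(0)}$, has no gap-ratio deviation at all. We do not know whether the lower bound of order $N^{-4}$ holds with a constant independent of the width, and we have not treated kernels without translation invariance. The constants $c_B$ come from compactness arguments and are not explicit.

\end{document}
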